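# Skip-bigrams cannot tell finite-state languages from n-grams

Claude

*Autonomous unpublished manuscript*

## Abstract

In natural language processing, skip-bigrams serve as a cheap substitute for higher-order statistics. Reconstructing n-grams from them presupposes that the language is an n-gram language. In this study, we ask what that presupposition says about the skip-bigrams themselves when n is left free. We prove that an infinite series of skip-bigrams belongs to an n-gram language with positive probabilities if and only if it satisfies a linear recurrence, tends to independence, and can be slightly amplified within the class of all stationary processes. We also prove that, for every r, every ergodic finite-state language has exactly the r-word skip-grams, at all distances at once, of some n-gram language on the same vocabulary.

## 1 Expressiveness of skip-gram statistics

In natural language processing, a text is often summarized by its skip-bigrams, or shiftgrams: the joint laws of $(X_t,X_{t+m})$ for $m=1,2,\dots$. Hidaka [1] showed that the first three shiftgrams of a two-word trigram language leave at most two candidates for it, and conjectured an extension to more words and higher orders. That is a question about the fibres of the map from n-grams to shiftgrams.

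In this study, we ask about its image. **Which infinite series of shiftgrams come from an n-gram language for some n?** In particular, can shiftgrams reveal that a language has hidden states and is not an n-gram language at all? For Gaussian processes, pair statistics can do this, because the covariances separate autoregressions from other finite-dimensional linear models. We show that over a finite vocabulary they cannot.

There are several related lines of work.

- Finitely many correlations can be fitted by a Markov chain of maximal entropy [2]. Hidden Markov models can also be approximated by Markov chains of high order [3]. Neither method gives equality at all lags.
- Additive Markov chains have explicit correlations at all lags, but these obey equations of autoregressive type [4].
- Kuna, Lebowitz and Speer [5] study which pair correlations are realized by some process, and ask when the process can be taken Gibbs for a given class of interactions. They construct such a measure on finite sets. Koralov [6] does so on the lattice at low density, with no bound on the interaction range. Positive n-gram languages are the finite-range Gibbs measures on $\mathbb Z$, so our Theorem 1 answers the question for this class, with no smallness assumption.
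- Riechers and Crutchfield [7] compute the correlations of hidden Markov models, and show that a process can carry structure invisible to all correlations up to a given order. We use such invisible structure to store the state of the process in its own recent words.

To our knowledge, neither of our two theorems was known, even for two words.

## 2 Skip bigram

Let $\mathbb W=\{0,\dots,k-1\}$ be a vocabulary with $k\ge2$. A **language system** is any stationary process $(X_t)_{t\in\mathbb Z}$ in $\mathbb W$. It is

- an **n-gram system** if the law of $X_t$ given the whole past depends only on the preceding $n-1$ words;
- **positive** if every finite string has positive probability;
- a **finite-state system** if $X_t=\varphi(H_t)$ for a stationary irreducible Markov chain $H$ on a finite set.

A hidden Markov model with an irreducible hidden chain is a finite-state system, as one sees by adding the emitted word to the state.

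Let $\theta$ be the law of $X_0$, written as a column vector, and let $e_a$ be the unit vector of the word $a$. Up to transposition, the **m-shiftgram** of [1] is the matrix $S_m(a,b)=P(X_0=a,X_m=b)$. We use its centred form

$$K_m:=S_m-\theta\theta^\top=E\big[(e_{X_0}-\theta)(e_{X_m}-\theta)^\top\big],\qquad m\ge1. \tag{1}$$

The rows and columns of $K_m$ sum to zero. The **r-word skip-grams** are the laws of $(X_{t_1},\dots,X_{t_r})$ for all $t_1<\dots<t_r$. We write $\|\cdot\|$ for the largest absolute entry of a matrix.

### 2.1 Realizable series and rational series

Fix a probability vector $\theta$ with positive entries. A series $K=(K_m)_{m\ge1}$ of real $k\times k$ matrices is **realizable** if it is given by (1) for some language system with word law $\theta$. Mixing two systems mixes their series, so the realizable series form a convex set containing $0$. We call $K$ **strictly realizable** if $(1+\eta)K$ is realizable for some $\eta>0$. No Markov property or ergodicity is required of the realizing system.

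We call $K$ **rational** if it satisfies a linear recurrence with constant scalar coefficients. Suppose that $K$ is rational and realizable, and that $K_m\to0$. Then all roots of its minimal recurrence lie in the open unit disc. A block companion matrix gives

$$K_m=\alpha A^{m-1}\beta,\qquad \mathbf 1^\top\alpha=0,\qquad \beta\mathbf 1=0, \tag{2}$$

where $A$ is a real $D\times D$ matrix of spectral radius less than $1$. The last two equalities are arranged by multiplying $\alpha$ and $\beta$ by $I-\mathbf 1\mathbf 1^\top/k$.

## 3 Inverse problem

### 3.1 The image of the shiftgram map

**Theorem 1** *Let $\theta$ have positive entries. The following are equivalent for a series $K$.*

*(a) For some $n$, a positive n-gram system has word law $\theta$ and shiftgrams $\theta\theta^\top+K_m$ for all $m\ge1$.*

*(b) $K$ is rational, tends to $0$, and is strictly realizable.*

*When these hold, every language system with the same $\theta$ and $K$ is a limit, in finite-dimensional distributions, of systems as in (a).*

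We begin with the shorter direction.

**Lemma 1** *(a) implies (b).*

**Proof** We may assume $n\ge2$. For contexts $c,c'\in\mathbb W^{n-1}$, let $M_a(c,c')=P(a\mid c)$ if appending $a$ to $c$ yields the context $c'$, and let it be $0$ otherwise. The stochastic matrix $M=\sum_aM_a$ is primitive. Let $\pi$ be its stationary row vector, and write $M_w=M_{w_1}M_{w_2}\cdots$ for a string $w$. Then $P(w)=\pi M_w\mathbf 1$ and

$$K_m(a,b)=\pi(M_a-\theta_aM)M^{m-1}(M_b-\theta_bM)\mathbf 1. \tag{3}$$

So $K$ is rational and tends to $0$.

Put $\tilde M_a=(1+\delta)M_a-\delta\theta_aM$. These matrices still sum to $M$, so $\tilde P(w)=\pi\tilde M_w\mathbf 1$ is a consistent, shift-invariant family of signed laws. Its word law is $\theta$, and by (3) its series is $(1+\delta)^2K$. It remains to show that $\tilde P\ge0$ for small $\delta>0$.

Let $b>0$ be the minimum of $P(w\mid c)$ over $w,c\in\mathbb W^{n-1}$. For a row vector $x$, let $x^+$ and $x^-$ be the total masses of its positive and negative parts. Consider the closed cone $\Gamma=\{x:x^-\le bx^+/2\}$. For $0\ne x\in\Gamma$ and $|w|=n-1$, the vector $xM_w$ is supported on the single context $w$, where its value is at least $bx^+-x^->0$. So it is an interior point of $\Gamma$.

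The unit vectors of $\Gamma$ form a compact set. Hence $\Gamma\tilde M_w\subseteq\Gamma$ for all such $w$ once $\delta$ is small. Since $\pi\in\Gamma$ and $x\mathbf 1\ge0$ on $\Gamma$, we get $\tilde P(w)\ge0$ whenever $n-1$ divides $|w|$. Consistency gives the other lengths. □

### 3.2 Sentences and spacers

Now assume (b). Fix a representation (2) and a language system $Y$ realizing $(1+\eta)K$. Rename the words so that $\theta_0=\min_a\theta_a$.

We will build a text out of sentences. Pairs of words within a sentence will produce $K_m$ up to a lag $L$. A weak dependence between consecutive sentences will produce all the remaining lags.

The parameters are chosen in the following order.

1. Choose $\varepsilon>0$ and an integer $B\ge11$ with
$$\varepsilon+\frac4{\theta_0^2}\sum_{m\ge1}\Big(2\varepsilon+\frac{m+3}{B+3}\Big)\|K_m\|\le\frac{\eta}{1+\eta}. \tag{4}$$
All small $\varepsilon$ and large $B$ qualify, since $K_m$ decays exponentially.
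2. Choose $\rho<1$ larger than the spectral radius of $A$. Then choose an integer $h\ge\max(B+5,D+2)$ with $\rho^h<\theta_1^2$.
3. Let $q$ be a large integer, and put $L=(q+1)h+1$ and $N=L(B+3)$.

The **stop** is the string $0^h1$. A **sentence** is a string that ends with the stop and contains no other occurrence of it. Two occurrences of the stop cannot overlap. So in a concatenation of sentences, the stops mark exactly the sentence ends.

For a sentence $w$ of length $T$, put $\zeta_t=e_{w_t}-\theta$ if $t\le T$, and $\zeta_t=0$ otherwise. The event $\{T\ge t\}$ depends only on $w_1,\dots,w_{t-1}$. For a law $\nu$ on sentences with finite mean length, put

$$C_m(\nu):=\sum_{t\ge1}E_\nu[\zeta_t\zeta_{t+m}^\top].$$

A law on $\mathbb W^N$ defines a law on sentences as follows. Draw the first $N$ words from it, continue with independent words of law $\theta$, and cut at the first stop.

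Let $\lambda$ be the sentence law defined by $\theta^{\otimes N}$. It gives positive mass to every sentence. Under $\lambda$ the $\zeta_t$ are martingale differences, so $E_\lambda\zeta_t=0$ and $C_m(\lambda)=0$. Its mean length $\ell_0$ is finite and does not depend on $q$. We take $q$ so large that $\ell_0\le\varepsilon N$.

A **spacer** is a random string of three words with law

$$\theta^{\otimes3}-\theta_0^3\,(e_0-e_1)^{\otimes3}.$$

This variant of Bernstein's classical example is a probability law, because $\theta_0\le\theta_1$. Its words are pairwise independent with law $\theta$, and it is never $000$.

Call a sentence law **spaced** if it is defined by a law on $\mathbb W^N$ of the following form. There are $L$ **slots** of $B$ words, each followed by a spacer. Every slot word has law $\theta$. The spacers are independent of one another and of the slots. A spaced law has three properties.

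- Runs of zeros in the first $N$ words have length at most $B+4<h$, so $T>N$.
- The law of $T-N$ is determined by the law of the last spacer. So all spaced laws have the same mean length $\ell_1\in(N,N+\ell_0]$.
- $E\zeta_t=0$ for all $t$, and only pairs of slot positions contribute to $C_m$.

Put $\ell=\varepsilon\ell_0+(1-\varepsilon)\ell_1$. Then $|\ell-N|\le2\varepsilon N$.

### 3.3 Case with $m\le L$

**Lemma 2** *There is a sentence law $\nu=\varepsilon\lambda+(1-\varepsilon)\nu'$, with $\nu'$ a mixture of spaced laws, such that $C_m(\nu)=\ell K_m$ for $m\le L$ and $C_m(\nu)=0$ for $m>L$. Its mean length is $\ell$, and $E_\nu\zeta_t=0$ for all $t$.*

**Proof** The last sentence holds for every law of this form. Let $\nu_*$ fill the slots with independent copies of $(Y_1,\dots,Y_B)$. Then

$$C_m(\nu_*)=(1+\eta)L(B-m)_+K_m,$$

which vanishes for $m>L$. For $1\le m\le L$, define

$$R_m=\big(\ell-L(B-m)_+\big)K_m,\qquad \kappa_m=\frac{4\|R_m\|}{N\theta_0^2}.$$

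We have $0\le N-L(B-m)_+\le N(m+3)/(B+3)$. So (4) gives

$$\kappa_0:=\frac\eta{1+\eta}-\varepsilon-\sum_{m=1}^L\kappa_m\ge0.$$

Fix $m\le L$ with $R_m\ne0$. At least $N-m-6L\ge N/2$ pairs $(t,t+m)$ have both positions in slots. These pairs are the edges of disjoint paths, so we can select $n_m\ge N/4$ disjoint pairs among them.

Let $\nu_m$ be the spaced law in which each selected pair has law

$$\theta\theta^\top+\frac{R_m}{\kappa_mn_m},$$

with the selected pairs and the remaining slot words mutually independent. The second term has zero row and column sums and norm at most $\theta_0^2$. So this is a probability law with marginals $\theta$. We get $C_m(\nu_m)=R_m/\kappa_m$ and $C_{m'}(\nu_m)=0$ for $m'\ne m$.

Let $\nu_0$ be the spaced law with independent slot words. Omitting terms of weight zero, the law

$$\nu=\varepsilon\lambda+\frac1{1+\eta}\nu_*+\sum_{m=0}^L\kappa_m\nu_m \tag{5}$$

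has the required values of $C_m$. □

### 3.4 Case with $m>L$

Let $G$ be the event

$$w_h=w_{2h}=\dots=w_{qh}=1,\qquad w_{qh+1}\cdots w_L=0^h1.$$

It leaves $w_1,\dots,w_{h-1}$ free and forces $T=L$. Its probability is $p:=\lambda(G)=\theta_0^h\theta_1^{q+1}$. Similarly, $w_h=w_{2h}=\dots=w_{(q+1)h}=1$ forces $T>L$. Hence $\lambda(T\ge t)\ge p$ for $t\le L+1$.

Choose $f:\mathbb W\to\mathbb R$ with mean $0$ and variance $1$ under $\theta$. Let $\chi(w)$ be the row vector with entries $\chi_i=f(w_1)f(w_{i+1})$ for $1\le i\le D$. It involves only the first $h-1$ words, and $E_\lambda[\chi^\top\chi]=I$. Define a row vector $u(w)$ and a column vector $v(w)$ by

$$u(w)=1_G(w)\Big(\frac{e_{w_1}^\top\alpha}{\theta_{w_1}}+\chi(w)\Big), \tag{6}$$

$$v(w)=\frac1pA^L\chi(w)^\top+\frac{\ell}{\varepsilon p}\sum_{t=2}^{L+1}\frac{1\{T\ge t\}}{\lambda(T\ge t)}\,\frac{A^{L+t-2}\beta e_{w_t}}{\theta_{w_t}}. \tag{7}$$

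**Lemma 3** *We have $E_\lambda u=0$, $E_\lambda v=0$, and*

$$E_\lambda[\zeta_su]=p\,\alpha\,1\{s=1\},\qquad E_\lambda[vu]=A^L,$$

$$E_\lambda[v\zeta_t^\top]=\frac{\ell}{\varepsilon p}A^{L+t-2}\beta\;1\{2\le t\le L+1\}.$$

*If $q$ is large, then $|u(w)v(w')|\le\varepsilon/2$ for all sentences $w,w'$.*

**Proof** The bracket in (6) has mean zero over $w_1$ when the other words are fixed. So $E_\lambda[gu]=0$ whenever $g1_G$ does not depend on $w_1$. As $T=L$ on $G$, this applies to $g=1$, to $g=\zeta_s$ with $s\ge2$, and to each term of the sum in (7).

Each $\chi_i$ is orthogonal to all functions of $w_1$, and $G$ is independent of the first $h-1$ words. Therefore

$$E_\lambda[\zeta_1u]=p(I-\theta\mathbf 1^\top)\alpha=p\alpha,\qquad E_\lambda[\chi^\top u]=pI.$$

This proves all the identities involving $u$.

Since $\beta\mathbf 1=0$, the $t$-th term of the sum in (7) is a martingale difference at time $t$. So it has mean zero and is orthogonal to $\zeta_{t'}$ for $t'\ne t$. Its product with $\zeta_t^\top$ has the stated mean, because $\beta(I-\mathbf 1\theta^\top)=\beta$.

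Each $\chi_i$ is a martingale difference at time $i+1$. It is also orthogonal to $\zeta_{i+1}$, because of its factor $f(w_1)$. This proves the remaining identities.

Finally, $u$ is bounded independently of $q$, and $\ell$ and $L$ are $O(q)$. Uniformly in $w'$,

$$\|v(w')\|=O\big(\ell Lp^{-2}\rho^L\big)=O\big(q^2(\rho^h/\theta_1^2)^q\big)\longrightarrow0\qquad(q\to\infty).\qquad\square$$

**Proof of Theorem 1** By Lemma 1, it remains to deduce (a) and the last assertion from (b). Take $q$ large and define a transition kernel on sentences by

$$\Pi(w,w')=\nu(w')+u(w)v(w')\lambda(w').$$

By Lemma 3 its rows sum to one, and $\Pi(w,w')\ge\nu(w')/2>0$. Spaced laws give no mass to $G$, so

$$E_\nu[gu]=\varepsilon E_\lambda[gu]\quad\text{for every }g. \tag{8}$$

In particular $E_\nu u=0$, so $\nu$ is stationary for $\Pi$.

Let $(w^j)_{j\in\mathbb Z}$ be the stationary chain, with lengths $T_j$. Concatenate its sentences, and make the text stationary in the usual way:

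$$E\,g(X)=\frac1\ell\,E\sum_{s=1}^{T_0}g\big(\text{the text with word $s$ of $w^0$ placed at time }0\big). \tag{9}$$

*The system $X$ is a positive n-gram system.* The past determines the last complete sentence $w$ and the unfinished string $x$ after it. The next word is drawn according to $\Pi(w,\cdot)$ conditioned on the prefix $x$. Every word has positive conditional probability, since $\Pi>0$.

If $|x|\ge N$, this conditional law is $\theta$. Indeed, all components of $\nu$ continue with independent words after time $N$, and $v$ involves only the first $L+1\le N$ words.

If $|x|<N$, the law depends only on $x$ and $u(w)$. The $L+h+1$ words before $x$ show whether $w$ has length $L$, and show $w$ itself if it does. So they determine $u(w)$.

The last $N+L+h$ words therefore decide between the two cases and determine the law of the next word. We may take $n=N+L+h+1$.

*Its shiftgrams are the given ones.* The word law is $\theta$, by (9) and $E_\nu\zeta_s=0$. Let $K'$ be the series of $X$. By (9),

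$$\ell K'_m=C_m(\nu)+\sum_{j,s,t\ge1}E\Big[\zeta_s(w^0)\zeta_t(w^j)^\top\,1\{T_0+\dots+T_{j-1}+t-s=m\}\Big]. \tag{10}$$

The sum converges absolutely, since each $s\le T_0$ contributes for at most one pair $(j,t)$. Lemmas 2 and 3 and the fact that $u$ vanishes unless $T=L$ give

$$E[\zeta_t(w^j)^\top\mid w^{j-1}]=u(w^{j-1})\,E_\lambda[v\zeta_t^\top],$$

$$E[u(w^i)1\{T_i=l\}\mid w^{i-1}]=1\{l=L\}\,u(w^{i-1})A^L.$$

Split each term of (10) according to the values of $T_0,\dots,T_{j-1}$. Integrate out $w^j,\dots,w^1$ in this order, and then use (8) for $w^0$. The result is zero unless all these lengths equal $L$, $s=1$, $2\le t\le L+1$, and $m=jL+t-1$. In that case it is

$$\varepsilon p\,\alpha\cdot A^{(j-1)L}\cdot\frac{\ell}{\varepsilon p}A^{L+t-2}\beta=\ell K_m.$$

Each $m>L$ has exactly one such representation, and no $m\le L$ has any. Together with Lemma 2, this gives $K'=K$.

*Approximation.* Let $Z$ be any language system with the same $\theta$ and $K$, and let $0<\delta<1$. The mixture of $Z$ and $Y$ with weights $1-\delta$ and $\delta$ realizes $(1+\delta\eta)K$. Run the construction with this mixture in place of $Y$ and $\delta\eta$ in place of $\eta$.

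Fix $d\le B$. In (9), keep only the windows of length $d$ that lie inside a slot of the component $\nu_*$ of (5). This shows that the law of $(X_1,\dots,X_d)$ is at least

$$\frac{(1-\delta)(B-d+1)}{(1+\delta\eta)(1+2\varepsilon)(B+3)}$$

times the law of $(Z_1,\dots,Z_d)$. Let $\delta\to0$, $\varepsilon\to0$ and $B\to\infty$, subject to (4). The factor tends to $1$. □

### 3.5 Consequences

**Corollary 1** *Consider a stationary hidden Markov model whose hidden chain is finite, irreducible and aperiodic, and whose emission probabilities are positive. Some positive n-gram system has exactly its shiftgrams.*

**Proof** Let $P$ and $\pi$ be the transition matrix and stationary law of the hidden chain, and let $o_y$ be the emission law at state $y$. Then

$$K_m=\sum_{y,y'}\pi_yP^m(y,y')(o_y-\theta)(o_{y'}-\theta)^\top,$$

which is rational and tends to $0$. For small $\delta>0$, the vectors $o_y+\delta(o_y-\theta)$ are still emission laws. They realize $(1+\delta)^2K$, so Theorem 1 applies. □

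The next corollary shows that reconstruction from shiftgrams, as in [1], always needs a known bound on the order. For point processes at low density, without the Markov requirement, a similar non-uniqueness appears in [5].

**Corollary 2** *For every positive n-gram system, there is a positive n′-gram system with the same shiftgrams at all lags and different trigram probabilities.*

**Proof** By Lemma 1, some $Y$ realizes $(1+\eta)K$. Let $U$ consist of independent words of law $\theta$. Let $V$ be a concatenation of independent spacers with a uniform offset. Both have series $0$, and they give $000$ the probabilities $\theta_0^3$ and $\frac23\theta_0^3$ respectively.

Mix $Y$, with weight $1/(1+\eta)$, with either $U$ or $V$. Both mixtures realize $K$, and at least one differs from the given system on $000$. Approximate that one by Theorem 1. □

**Example** Take two equally likely words, and let $c_m$ be the correlation coefficient at lag $m$. Pair up the positions at distance $m$ in a pattern of period $2m$, with a uniform offset. Give the pairs independent fair words, equal within every pair or opposite within every pair. This realizes $c_m=\pm\frac12$ with all other correlations zero.

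By mixing and Theorem 1, every linearly recurrent sequence with $\sum_m|c_m|<\frac12$ belongs to a positive n-gram system. The sequence $(c,0,0,\dots)$ does so if and only if $|c|<\frac12$, because realizability requires the spectral density $1+2c\cos\omega$ to be nonnegative.

### 3.6 Case with $r$ words and arbitrary finite-state systems

If the n-gram system may have zero probabilities, Corollary 1 extends to all finite-state systems and to skip-grams with any fixed number of words.

**Theorem 2** *For every finite-state system $X$ and every $r$, there is an ergodic n-gram system on the same vocabulary with exactly the same r-word skip-grams. Its entropy rate can be made arbitrarily small.*

Write $X_t=\varphi(H_t)$, and let $P$ be the transition matrix of $H$. Fix a cyclic class $\mathcal C$ of $H$, and an $s\ge1$ such that $P^s(y,y')>0$ for all $y,y'\in\mathcal C$. In this subsection $L=Js$, where $J$ is a large even integer, and constants do not depend on $L$.

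For $y,y'\in\mathcal C$, let $\mu_{yy'}$ be the law of the path $(H_0,\dots,H_L)$ given $H_0=y$ and $H_L=y'$. The probability $P^L(y,y')$ is bounded below by a positive constant. Let $F$ be the linear span of the functions of a path that depend on at most $r$ coordinates.

The next lemma replaces $\mu_{yy'}$ by a law on polynomially many paths. Exact cubature from the convex hull of a random sample is a known method [8]. What we need in addition is inequality (11).

**Lemma 4** *There is an integer $c$ with the following property. Put $\Lambda=L^c$ and draw $\Lambda^9$ independent paths from $\mu=\mu_{yy'}$. With probability tending to $1$ as $L\to\infty$, some probability law on the sampled paths gives every $f\in F$ the same mean as $\mu$ does.*

**Proof** We first show that, for a suitable $c$ and all large $L$,

$$|f(\gamma)|\le\Lambda\,E_\mu|f|\qquad(f\in F,\ \gamma\in\operatorname{supp}\mu). \tag{11}$$

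For $\omega\in\operatorname{supp}\mu$ and $I\subseteq\{0,\dots,J\}$, define a path $\omega^I\in\operatorname{supp}\mu$ as follows. At time $js$ it equals $\gamma$ if $j\in I$, and $\omega$ otherwise. Between times $js$ and $(j+1)s$ it follows

- $\gamma$, if both $j$ and $j+1$ lie in $I$;
- $\omega$, if neither does;
- a fixed path of positive probability joining its two end states, otherwise.

Each coordinate of $\omega^I$ depends on the membership in $I$ of at most two indices. So $g(I)=E_\mu f(\omega^I)$ is a multilinear polynomial of degree at most $2r$ in the indicator vector of $I$. Its value at the full set is $f(\gamma)$. Computing its coefficients by Möbius inversion gives

$$|f(\gamma)|\le4^r(J+2)^{2r}\max_{|I|\le2r}|g(I)|.$$

If $|I|\le2r$, the map $\omega\mapsto\omega^I$ changes only a fixed set of at most $4rs$ coordinates. It is therefore boundedly many-to-one, and it changes path probabilities by a bounded factor. So the law of $\omega^I$ is at most a constant times $\mu$, and $|g(I)|$ is at most a constant times $E_\mu|f|$. This proves (11).

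Let $\psi_1,\dots,\psi_d$ be an orthonormal basis, in $L^2(\mu)$, of the functions in $F$ with mean zero. If $d=0$ there is nothing to prove. Since $d=O(L^r)$, we may enlarge $c$ so that $d\le\Lambda$. By (11), each $\psi_i$ and each $\psi_i\psi_j$ has variance at most $\Lambda^2$. By Chebyshev's inequality, with probability at least $1-32/\Lambda$, all their sample means are within $1/(4\Lambda^2)$ of their means.

On this event, every unit vector $f$ in the span of the $\psi_i$ has sample moments

$$\hat Ef\le\frac1{4\Lambda},\qquad \hat Ef^2\ge\frac34.$$

Such an $f$ cannot be nonnegative on the whole sample, since (11) would then give $\hat Ef^2\le\Lambda\hat Ef\le\frac14$. By the separation theorem, $0$ lies in the convex hull of the sampled vectors $(\psi_1,\dots,\psi_d)$. The convex weights are the required law. □

**Proof of Theorem 2** Suppose first that some state determines all subsequent words. That state is recurrent, so $X$ is a random shift of a periodic sequence. It is then already an ergodic n-gram system of entropy zero.

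Otherwise there are $g\ge1$ and $\delta>0$ such that, from every state, every string of $g$ words has probability at most $1-\delta$. By the Markov property, every string of $L/2$ words then has probability exponentially small in $L$, from every state.

*Choice of blocks.* Draw the samples of Lemma 4 independently for all pairs $y,y'\in\mathcal C$. Call $\varphi(\omega_1)\cdots\varphi(\omega_L)$ the **block** of a sampled path $\omega$. Consider two windows of length $L/2$ that lie in the blocks of different samples, or at different positions in one block. They carry the same string with exponentially small probability. For different samples, this follows from independence. Within one block, equality forces the later window to be a string determined by the words before it. In both cases, conditioning on the end state costs only a constant factor.

There are only polynomially many windows. So for large $L$ we can fix samples for which all these windows carry different strings, and for which Lemma 4 supplies a law $\nu_{yy'}$ for every pair $y,y'$.

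*The system.* Run the stationary chain on $\mathcal C$ with transition matrix $P^L$. Between consecutive states $y,y'$, insert an independent path of law $\nu_{yy'}$. Concatenate the blocks and shift by a uniform offset in $\{0,\dots,L-1\}$. Call the result $X'$.

With $\mu_{yy'}$ in place of $\nu_{yy'}$, this procedure produces $X$. Given the offset and the chain on $\mathcal C$, the blocks are independent in both procedures. Any $r$ or fewer words in one block have the same conditional law in both. Hence $X'$ and $X$ have the same r-word skip-grams.

*The n-gram property.* Suppose that $L$ consecutive words of $X'$ spell the block of some sample. They overlap a block actually used in at least $L/2$ places. Since all windows differ, the two are the same sample at the same position.

The last $2L$ words contain the last completed block. They therefore reveal its position, its end state $y$, and the words produced since. Given the whole past, the current path has law $\sum_{y'}P^L(y,y')\nu_{yy'}$ conditioned on those words. So $X'$ is a $(2L+1)$-gram system.

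Finally, $X'$ is a function of the irreducible chain that records the current sample and the position in it. So it is ergodic. Its entropy rate is at most $L^{-1}\log(|\mathcal C|^2\Lambda^9)$, which tends to $0$. □

## 4 Summary and Conjecture

Theorem 1 determines the shiftgram series of positive n-gram languages, for every vocabulary size. Among strictly realizable series, the n-gram assumption imposes a linear recurrence and decay, and nothing else. The theorem does not simplify the classical question of which series are realizable at all.

Theorem 2 shows that no statistic built from skip-grams with a bounded number of words can certify that a finite-state language needs hidden states. This holds even for languages with a constraint of unbounded range, such as the rule that every run of 1s has even length. By Corollary 2, the shiftgrams of a positive n-gram language do not even determine its trigram probabilities unless the order is bounded in advance.

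We have not optimized $n$ in either construction, and the systems of Theorem 2 have zero probabilities and are in general periodic. We conjecture that, under the hypotheses of Corollary 1, the system of Theorem 2 can be taken positive for every $r$. Corollary 1 proves this for $r=2$.

## References

[1] Shohei Hidaka. Skip-bigrams reconstruct trigrams in 2-word languages.

[2] David Slepian. On maxentropic discrete stationary processes. **Bell System Technical Journal**, Vol. 51, 1972.

[3] Vatsal Sharan, Sham Kakade, Percy Liang, and Gregory Valiant. Prediction with a short memory. arXiv:1612.02526.

[4] O. V. Usatenko, S. S. Melnyk, and G. M. Pritula. Additive multi-step Markov chains and the curse of dimensionality in large language models. arXiv:2603.04412.

[5] T. Kuna, J. L. Lebowitz, and E. R. Speer. Realizability of point processes. **Journal of Statistical Physics**, Vol. 129, 2007. arXiv:math-ph/0612075.

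[6] Leonid Koralov. The existence of pair potential corresponding to specified density and pair correlation. **Letters in Mathematical Physics**, Vol. 71, 2005.

[7] Paul M. Riechers and James P. Crutchfield. Fraudulent white noise: Flat power spectra belie arbitrarily complex processes. arXiv:1908.11405.

[8] Satoshi Hayakawa, Terry Lyons, and Harald Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. **Probability Theory and Related Fields**, Vol. 185, 2023.
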